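\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Convex Bounds for\\ Random Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A constrained Markov decision process with random data leads to a joint chance-constrained Markov decision process (JCCMDP), which is usually non-convex. Varagapriya, Singh and Lisser bounded its optimal value from above by convex programs and from below by a linear program. Their main result allows both the running costs and the transition probabilities to be random. We give a short proof of this result with the same hypotheses and constants. Multiplying the flow equations of the mean model by the realized value function encloses each discounted cost between two linear functions of the occupation measure. The upper bounds then follow from classical tail inequalities. The lower bound needs no probability inequality, because all constraints of the linear program that involve a probability level are redundant. We also reprove their bounds for known transition probabilities. The arguments give two extensions: the lower bound holds for history-dependent policies, and a restriction on the probability level in the Hoeffding and sub-Gaussian approximations can be dropped.
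\end{abstract}

\noindent\textbf{Keywords:} Joint chance constraints, Markov decision process, Occupation measure, Convex approximation.

\section{Introduction}

In a Markov decision process (MDP), a controller watches a system move through a finite set $S$ of states. At each time $t=0,1,\ldots$ it sees the state $X_t$, picks an action $A_t$ from a finite set $A(X_t)$ and pays a running cost. The next state is drawn from $p(\cdot\,|X_t,A_t)$, and $X_0$ has distribution $\gamma$. We write $\cK$ for the set of state-action pairs and regard $p$ as a $|\cK|\times|S|$ matrix. A constrained MDP (CMDP) has several running costs $d^0,\ldots,d^K\in\mathbb{R}^{\cK}$. The first is to be minimized, and the others are subject to budgets $\xi_1,\ldots,\xi_K$. Put $\KK=\{1,\ldots,K\}$ and $\KK_0=\KK\cup\{0\}$.

A policy $f$ assigns to each history a distribution on the available actions. Let $F_{HD}$ be the set of all policies. The subset $F_S$ consists of the stationary ones, which play $a$ in state $s$ with a fixed probability $f(s,a)$. For a discount factor $\alpha\in(0,1)$, the discounted costs of $f$ are
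\[
D^k(f)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\EE^f_\gamma\, d^k(X_t,A_t)=\rho^Td^k,
\]
where $\rho(s,a)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\PP^f_\gamma(X_t=s,A_t=a)$ is the occupation measure of $f$. Conditioning on the preceding step gives the flow equations
\begin{equation}\label{flow}
\sum_{a\in A(s')}\rho(s',a)-\alpha\sum_{(s,a)\in\cK}\rho(s,a)\,p(s'|s,a)=(1-\alpha)\gamma(s'),\qquad s'\in S.
\end{equation}
They turn a CMDP with known data into a linear programming (LP) problem \cite{altman}.

Uncertain data can be handled by guarding against the worst case \cite{nilim,iyengar} or, as Delage and Mannor \cite{delage} proposed, by chance constraints. Varagapriya, Singh and Lisser \cite{vsl23} introduced the joint chance-constrained MDP (JCCMDP) and studied it for elliptically distributed costs. In \cite{vsl} they bounded its optimal value from both sides without fixing a distribution. They did so first for random running costs (Theorems 5--7 there), and then for running costs and transition probabilities that are both random (Theorems 8--10). We take the latter two-sided bound as the main theorem of \cite{vsl}, and we prove all six statements. Later work of Roy, Singh and Lisser \cite{roy} treats mixture distributions with known transition probabilities. We know of no proof of the main theorem besides the original one.

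That proof writes the costs with a random inverse matrix and expands this inverse around the mean model. It then passes to two intermediate chance-constrained programs, using the inverse-matrix formula for occupation measures. One program is tightened by tail inequalities, and the other is relaxed by a separate outer approximation theorem. Our contributions are the following.
\begin{enumerate}[wide]
\item We prove the main theorem (Theorems \ref{tp-upper} and \ref{tp-lower} below) without the inverse matrices, the intermediate programs or the outer approximation theorem. Both halves are read off from one estimate, Proposition \ref{sandwich}, whose lower side is deterministic. The proof uses only Sections \ref{model} and \ref{tp}.
\item We show that the auxiliary variables of both lower bound LPs can be deleted, together with all constraints that contain them. We also extend the lower bound of the main theorem from stationary to history-dependent policies.
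\item For known transition probabilities, one power series argument replaces two convexity computations and removes the hypothesis $p_1\ge1-e^{-1/2}$ of \cite[Theorem 5]{vsl}.
\end{enumerate}

Several ingredients are not ours. The approximating programs are those of \cite{vsl}. So is the idea, built into their constants, of confining the value function to a box and using the lower bound of the perturbation on that box. Lemma \ref{identity} is a form of the simulation lemma of Kearns and Singh \cite{kearns}. It appears in Yu et al.\ \cite[Lemma 4.1]{mopo}, who use it to convert model error into a penalty on rewards; see \cite[Lemma 20]{hu} for a related proof by test functions. It takes the place of the expansion in \cite[Proposition 1]{vsl}, and its advantage is that it comes directly in the variable $\rho$. As in \cite{vsl}, the main theorem splits the joint constraint by the union bound, following \cite{ns}.

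Section \ref{model} defines the problem and collects two tools. Section \ref{rc} treats random running costs, and Section \ref{tp} proves the main theorem. Section \ref{end} concludes.

\section{Joint chance-constrained Markov decision processes}\label{model}

The data are drawn once, on a probability space $(\Omega,\mathcal F,\PP)$, and then stay fixed. There are two cases.
\begin{enumerate}[wide,label=C.\arabic*.]
\item The running costs $\tilde d^k$, $k\in\KK_0$, are random. The transition matrix is a known matrix $\mu$.
\item The running costs and the transition matrix $\tilde p=\mu+\zeta$ are random, where $\mu=\EE\tilde p$.
\end{enumerate}
In either case $\cQ$ is the set of all $\rho\ge0$ that satisfy \eqref{flow} with $p=\mu$, and $\tilde D^k(f)$ is the discounted cost computed from the realized data. Given $p_0,p_1\in(0,1)$, the JCCMDP problem is
\begin{equation}\label{jcc}
\min_{z,f}\ z\quad\text{s.t.}\quad \PP\big(\tilde D^0(f)\le z\big)\ge p_0,\qquad \PP\big(\tilde D^k(f)\le\xi_k\ \ \forall\,k\in\KK\big)\ge p_1 .
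\end{equation}
Throughout we put $\xi_0=z$, so that the objective cost (called $\tilde c$ in \cite{vsl}) can be handled with the others. Optimal values are infima, with $\inf\emptyset=+\infty$. Inequalities between vectors or matrices are entrywise, and $\one$ is the vector of ones.

\subsection{Basic definitions and results}

\begin{definition}
A policy $f\in F_S$ and a vector $\rho\in\cQ$ are \emph{matched} if $\rho(s,a)=f(s,a)\sum_{a'}\rho(s,a')$ for all $(s,a)\in\cK$.
\end{definition}

Every $f\in F_S$ is matched with its occupation measure under $\mu$. Every $\rho\in\cQ$ is matched with some $f$: normalize $\rho(s,\cdot)$, and choose $f(s,\cdot)$ freely where $\rho(s,\cdot)=0$.

\begin{lemma}\label{identity}
Let $f$ and $\rho$ be matched. Fix a running cost $d$ and a transition matrix $\mu+\zeta$, and let $v(s)=\sum_{t\ge0}\alpha^t\,\EE^f_s\,d(X_t,A_t)$ be the value of $f$ from state $s$ under this matrix. Then the discounted cost of $f$ is
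\[
(1-\alpha)\gamma^Tv=\rho^T(d+\alpha\zeta v).
\]
\end{lemma}

\begin{proof}
Conditioning on the first step gives $v(s)=\sum_af(s,a)\,(d+\alpha\mu v+\alpha\zeta v)(s,a)$. Multiply the flow equation of each state $s'$ by $v(s')$ and add. Since $f$ and $\rho$ are matched,
\[
(1-\alpha)\gamma^Tv=\sum_{s}v(s)\sum_{a'}\rho(s,a')-\alpha\rho^T\mu v=\rho^T(d+\alpha\mu v+\alpha\zeta v)-\alpha\rho^T\mu v.\qedhere
\]
\end{proof}

\subsection{Approximations of a linear chance constraint}

We record four classical tail inequalities in a common form.

\begin{theorem}[\cite{pinter,hoeffding,wainwright}]\label{tail}
Let $Z$ be a random vector in $\mathbb{R}^n$ with mean $\bar Z$. In each case below, $U(r,\varepsilon)$ is convex in $r$, and
\[
\PP\big(r^TZ>U(r,\varepsilon)\big)\le\varepsilon\qquad\text{for all } r\in\mathbb{R}^n,\ \varepsilon\in(0,1).
\]
In cases 1--3, $U(r,\varepsilon)=r^T\bar Z+\kappa(\varepsilon)\|Br\|_2$.
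\begin{enumerate}[wide]
\item \textnormal{(Chebyshev)} $Z$ has finite covariance, $B=\Cov(Z)^{1/2}$ and $\kappa(\varepsilon)=\sqrt{(1-\varepsilon)/\varepsilon}$.
\item \textnormal{(Hoeffding)} The $Z_i$ are independent, $Z^l\le Z\le Z^u$, $B=\diag(Z^u-Z^l)$ and $\kappa(\varepsilon)=\sqrt{-\frac12\ln\varepsilon}$.
\item \textnormal{(Sub-Gaussian)} The $Z_i$ are independent, $\EE e^{t(Z_i-\bar Z_i)}\le e^{t^2\sigma_i^2/2}$ for all real $t$, $B=\diag(\sigma)$ and $\kappa(\varepsilon)=\sqrt{-2\ln\varepsilon}$.
\item \textnormal{(Bernstein)} $Z$ is as in case 2, $h>0$ is arbitrary, and
\[
hU(r,\varepsilon)=\sum_i\ln\Big(\beta_ie^{hr_iZ_i^u}+(1-\beta_i)e^{hr_iZ_i^l}\Big)-\ln\varepsilon,\qquad \beta_i=\frac{\bar Z_i-Z_i^l}{Z_i^u-Z_i^l}.
\]
If $Z_i^u=Z_i^l$, any $\beta_i\in[0,1]$ may be used.
\end{enumerate}
\end{theorem}

\begin{proof}
In cases 1--3, $Br=0$ forces $r^TZ=r^T\bar Z$ almost surely. Otherwise the one-sided Chebyshev, Hoeffding and sub-Gaussian inequalities bound $\PP(r^T(Z-\bar Z)\ge\kappa\|Br\|_2)$ by $1/(1+\kappa^2)$, $e^{-2\kappa^2}$ and $e^{-\kappa^2/2}$, respectively. Each bound equals $\varepsilon$ at $\kappa=\kappa(\varepsilon)$. In case 4, convexity of the exponential bounds $\EE e^{hr_iZ_i}$ by the argument of the $i$th logarithm. Hence $\EE e^{hr^TZ}\le\varepsilon e^{hU(r,\varepsilon)}$, and Markov's inequality applies. Norms and log-sum-exp functions are convex.
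\end{proof}

\section{JCCMDP problem under random running costs}\label{rc}

This section concerns case C.1, with $f$ ranging over $F_{HD}$. Fix $\theta\ge1$, and put
\[
q(y)=p_1^{\,y^{1/\theta}},\qquad \Delta=\Big\{y\in\mathbb{R}^K: y\ge0,\ \sum_{k\in\KK}y_k=1\Big\}.
\]
The bounds of \cite{vsl} for this case are stated for the problem
\begin{equation}\label{icc}
\min_{z,\ \rho\in\cQ,\ y\in\Delta}\ z\quad\text{s.t.}\quad\PP(\rho^T\tilde d^0\le z)\ge p_0,\qquad\PP(\rho^T\tilde d^k\le\xi_k)\ge q(y_k),\quad k\in\KK .
\end{equation}
The following assumption serves only to connect \eqref{icc} with \eqref{jcc}.

\begin{assumption}\label{copula}
For each $\rho\in\cQ$, the joint distribution function of $(\rho^T\tilde d^k)_{k\in\KK}$ is obtained by inserting its marginals into the Gumbel--Hougaard copula $\mathcal C_\theta(u)=\exp\{-[\sum_k(-\ln u_k)^\theta]^{1/\theta}\}$.
\end{assumption}

\begin{lemma}[\cite{vsl23}]
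Under Assumption \ref{copula}, problems \eqref{jcc} and \eqref{icc} have the same optimal value.
\end{lemma}

\begin{proof}
Each policy has costs $\rho^T\tilde d^k$, $k\in\KK_0$, where $\rho\in\cQ$ is its occupation measure. By Lemma \ref{identity} with $\zeta=0$, each $\rho\in\cQ$ gives the costs of a matched policy in this way. Put $u_k=\PP(\rho^T\tilde d^k\le\xi_k)$. The joint constraint $\mathcal C_\theta(u)\ge p_1$ reads $\sum_k(\ln u_k/\ln p_1)^\theta\le1$. It holds exactly when some $y\in\Delta$ satisfies $(\ln u_k/\ln p_1)^\theta\le y_k$, that is $u_k\ge q(y_k)$, for all $k\in\KK$.
\end{proof}

\subsection{Upper bound approximations}

\begin{lemma}\label{convex}
For every $p_1\in(0,1)$, the function $q$ is convex on $[0,1]$, and $\sqrt{q/(1-q)}$, $\sqrt{-\ln(1-q)}$ and $-\ln(1-q)$ are convex on $(0,1]$.
\end{lemma}

\begin{proof}
For $t>0$, the function $q^t=\exp(t\,y^{1/\theta}\ln p_1)$ is the exponential of a convex function, hence convex. Summing the geometric and logarithmic series gives
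\[
\sqrt{q/(1-q)}=\big\|(q^{n/2})_{n\ge1}\big\|_{\ell^2},\qquad\sqrt{-\ln(1-q)}=\big\|(q^{n/2}/\sqrt n)_{n\ge1}\big\|_{\ell^2}.
\]
The $\ell^2$ norm is convex and is monotone on non-negative sequences, so both functions are convex. So is the square of the second.
\end{proof}

Suppose that all $\tilde d^k$, $k\in\KK_0$, fall under one case of Theorem \ref{tail}. Let $\bar d^k$, $B_k$ and $U_k$ be the corresponding mean, matrix and bound. In cases 1--3, with $e_{sa}$ denoting a unit vector, put
\[
U_k^*(\rho,\varepsilon)=\rho^T\bar d^k+\kappa(\varepsilon)V_k^*,\qquad V_k^*=\max_{\rho'\in\cQ}\sum_{(s,a)\in\cK}\rho'(s,a)\|B_ke_{sa}\|_2 .
\]
In case 4 put $U_k^*=U_k$, with any constants $h_k>0$. At $\varepsilon=0$ we use $\kappa(0)=-\ln0=\infty$ and $\infty\cdot0=0$.

\begin{theorem}[{\cite[Theorems 5 and 6]{vsl}, for all $p_1$}]\label{rc-upper}
In each of the four cases, the program
\begin{equation}\label{rcu}
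\min_{z,\ \rho\in\cQ,\ y\in\Delta}\ z\quad\textnormal{s.t.}\quad U_0(\rho,1-p_0)\le z,\qquad U_k^*\big(\rho,1-q(y_k)\big)\le\xi_k,\quad k\in\KK,
\end{equation}
is convex, and its optimal value is at least that of \eqref{icc}.
\end{theorem}

\begin{proof}
By Theorem \ref{tail} and Lemma \ref{convex}, each left-hand side is a convex function of $\rho$ plus a convex function of $y$. The triangle inequality gives $\|B_k\rho\|_2\le V_k^*$ on $\cQ$, so $U_k\le U_k^*$ there. By Theorem \ref{tail}, each constraint of \eqref{rcu} implies its counterpart in \eqref{icc}. This remains true if $y_k=0$, for feasibility then forces $V_k^*=0$, and $\rho^T\tilde d^k=\rho^T\bar d^k$ almost surely.
\end{proof}

\begin{remark}
In cases 2 and 3, \cite{vsl} assumes $p_1\ge1-e^{-1/2}$, following \cite{peng}. That condition makes $x\mapsto\sqrt{-\ln(1-x)}$ convex on the range of $q$. Lemma \ref{convex} shows that the composition is convex without it.
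\end{remark}

\subsection{Lower bound approximation}

\begin{theorem}[{\cite[Theorem 7]{vsl}}]\label{rc-lower}
Let $d^{kl}\le\tilde d^k\le d^{ku}$ and $\bar d^k=\EE\tilde d^k$ for $k\in\KK_0$. Let $\lambda_c,\lambda_d>0$, and let $y\mapsto a_k^i+b_k^iy$, $1\le i\le N$, $k\in\KK$, be tangent lines of $q$. Consider the LP of minimizing $z$ over $(z,\rho,\bar y,\fm_c,\fm_d)$ subject to
\begin{subequations}
\begin{align}
&\rho\in\cQ,\qquad \rho^Td^{kl}\le\xi_k,\quad k\in\KK_0,\label{rcl-a}\\
&\rho^T\bar d^0-z\le(1-p_0)\fm_c,\qquad\rho^Td^{0u}-z\le\fm_c,\qquad\lambda_c\le\fm_c,\label{rcl-b}\\
&\rho^T\bar d^k-\xi_k+a_k^i\fm_d+b_k^i\bar y_k\le\fm_d,\qquad\rho^Td^{ku}-\xi_k\le\fm_d,\quad 1\le i\le N,\ k\in\KK,\label{rcl-c}\\
&\lambda_d\le\fm_d,\qquad\bar y\ge0,\qquad\textstyle\sum_{k\in\KK}\bar y_k=\fm_d .\label{rcl-d}
\end{align}
\end{subequations}
Its optimal value is at most that of \eqref{icc}. Moreover, deleting \eqref{rcl-b}--\eqref{rcl-d} does not change this value.
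\end{theorem}

\begin{proof}
Take $\fm_c=\fm_d=\fm$ and $\bar y_k=\fm/K$. We have $1-p_0>0$ and, by convexity, $a_k^i+b_k^i/K\le q(1/K)<1$. So for any $(z,\rho)$, constraints \eqref{rcl-b}--\eqref{rcl-d} hold once $\fm$ is large. At a feasible point of \eqref{icc}, each event $\{\rho^T\tilde d^k\le\xi_k\}$ has positive probability. Since $\rho\ge0$, this gives \eqref{rcl-a}.
\end{proof}

\section{JCCMDP problem under random running costs and transition probabilities}\label{tp}

We turn to case C.2 and the main theorem. As in \cite{vsl}, problem \eqref{jcc} is restricted to stationary policies; let $z_S$ be its optimal value. The first condition below is in force throughout the section, and the second is used only where stated. The costs may depend on each other and on $\zeta$ in any way.

\begin{assumption}\label{bounds}
\begin{enumerate}[wide]
\item There are deterministic bounds $d^{kl}\le\tilde d^k\le d^{ku}$, $k\in\KK_0$, and $\zeta^l\le\zeta\le\zeta^u$, with $\zeta^l\le0\le\zeta^u$.
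\item The rows $\zeta(\cdot\,|s,a)$, $(s,a)\in\cK$, are independent.
\end{enumerate}
\end{assumption}

\subsubsection*{Notations}
For $w\in\mathbb{R}^S$ put $\widehat w=w-(\min_sw(s))\one\ge0$. Both $\tilde p$ and $\mu$ have row sums one, so $\zeta\one=0$ and $\zeta\widehat w=\zeta w$. For $k\in\KK_0$ define
\begin{align*}
D^k_{\max}(s)&=\max_ad^{ku}(s,a)+\frac{\alpha}{1-\alpha}\max_{\cK}d^{ku},&
D^k_{\min}(s)&=\min_ad^{kl}(s,a)+\frac{\alpha}{1-\alpha}\min_{\cK}d^{kl},\\
G^k&=D^k_{\max}-D^k_{\min},& Y^k&=\zeta\widehat D^k_{\max},\\
g^{ku}&=d^{ku}-\alpha\zeta^lG^k,& g^{kl}&=d^{kl}+\alpha\zeta^l\big(G^k+\widehat D^k_{\min}\big).
\end{align*}
Only $Y^k\in\mathbb{R}^{\cK}$ is random. It has mean zero and lies between $Y^{kl}=\zeta^l\widehat D^k_{\max}$ and $Y^{ku}=\zeta^u\widehat D^k_{\max}$. Under condition 2 of Assumption \ref{bounds}, its components are independent.

\begin{proposition}\label{sandwich}
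If $f$ and $\rho$ are matched, then for every realization and every $k\in\KK_0$,
\[
\rho^Tg^{kl}\ \le\ \tilde D^k(f)\ \le\ \rho^Tg^{ku}+\alpha\rho^TY^k .
\]
\end{proposition}

\begin{proof}
Fix the realization and drop the index $k$. If $0\le x\le x'$, then $\zeta x\ge\zeta^lx\ge\zeta^lx'$. Put $\delta=\min_sD_{\min}(s)$. For any $w$ with $D_{\min}\le w\le D_{\max}$, apply this rule to $x=D_{\max}-w$ and to $x=w-\delta\one$:
\[
\zeta w=Y-\zeta(D_{\max}-w)\le Y-\zeta^lG,\qquad\zeta w=\zeta(w-\delta\one)\ge\zeta^l\big(G+\widehat D_{\min}\big).
\]
Therefore
\begin{equation}\label{step}
g^l\le\tilde d+\alpha\zeta w\le g^u+\alpha Y .
\end{equation}
The realized value function $v$ of $f$ lies between $D_{\min}$ and $D_{\max}$: in the series for $v(s)$, bound the term $t=0$ by the extreme costs at $s$ and all later terms by the extreme costs on $\cK$. Take $w=v$ in \eqref{step}, multiply by $\rho^T\ge0$, and use Lemma \ref{identity}.
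\end{proof}

\subsection{Upper bound approximations}

Put $\varepsilon_0=1-p_0$ and $\varepsilon_k=(1-p_1)/K$ for $k\in\KK$. For $k\in\KK_0$ let $\mathcal R_k=(\xi_k-\rho^Tg^{ku})/\alpha$. These affine functions of $(z,\rho)$ are the $\mathcal R_c$ and $\mathcal R_{d^k}$ of \cite{vsl}.

\begin{theorem}[{Main theorem, upper bounds \cite[Theorems 8 and 9]{vsl}}]\label{tp-upper}
Consider minimizing $z$ over $z\in\mathbb{R}$ and $\rho\in\cQ$, subject to one of the following families of constraints, indexed by $k\in\KK_0$:
\begin{subequations}
\begin{align}
\sqrt{(1-\varepsilon_k)/\varepsilon_k}\ \big\|\Cov(Y^k)^{1/2}\rho\big\|_2&\le\mathcal R_k,\label{cheb}\\
\sqrt{-\tfrac12\ln\varepsilon_k}\ \big\|\diag(Y^{ku}-Y^{kl})\rho\big\|_2&\le\mathcal R_k,\label{hoef}\\
\sum_{i\in\cK}\ln\Big(\beta^k_ie^{h_k\rho_iY_i^{ku}}+(1-\beta^k_i)e^{h_k\rho_iY_i^{kl}}\Big)&\le\ln\varepsilon_k+h_k\mathcal R_k .\label{bern}
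\end{align}
\end{subequations}
Here $h_k>0$ is arbitrary and $\beta_i^k=-Y_i^{kl}/(Y_i^{ku}-Y_i^{kl})$, with the convention of Theorem \ref{tail}. For \eqref{hoef} and \eqref{bern}, assume condition 2 of Assumption \ref{bounds}. The first two programs are second-order cone programs and the third is convex. Each has optimal value at least $z_S$.
\end{theorem}

\begin{proof}
The constraints say $U_k(\rho,\varepsilon_k)\le\mathcal R_k$, where $U_k$ is the bound for $Z=Y^k$ in case 1, 2 or 4 of Theorem \ref{tail}. The programs thus have the stated form. Let $(z,\rho)$ be feasible and let $f$ be matched with $\rho$. By Proposition \ref{sandwich} and Theorem \ref{tail},
\[
\PP\big(\tilde D^k(f)>\xi_k\big)\le\PP\big(\rho^TY^k>\mathcal R_k\big)\le\varepsilon_k,\qquad k\in\KK_0 .
\]
For $k=0$ this is the first constraint of \eqref{jcc}. The union bound over $k\in\KK$ gives the second. Hence $(z,f)$ is feasible for \eqref{jcc}.
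\end{proof}

\subsection{Lower bound approximation}

For $k\in\KK_0$ let $\mathfrak R_k=(\xi_k-\rho^Td^{kl})/\alpha-\rho^T\zeta^lG^k$. These are the $\mathfrak R_c$ and $\mathfrak R_{d^k}$ of \cite{vsl}. Write $p_k=p_1$ for $k\in\KK$.

\begin{theorem}[{Main theorem, lower bound \cite[Theorem 10]{vsl}}]\label{tp-lower}
Let $\lambda_k>0$, $k\in\KK_0$. Consider the LP of minimizing $z$ over $z\in\mathbb{R}$, $\rho\in\cQ$ and $(\fm_k)_{k\in\KK_0}$ subject to
\begin{subequations}
\begin{align}
&\rho^T\zeta^l\widehat D^k_{\min}\le\mathfrak R_k,&&k\in\KK_0,\label{tpl-a}\\
&-\mathfrak R_k\le(1-p_k)\fm_k,\qquad\lambda_k\le\fm_k,\qquad\rho^T\zeta^u\widehat D^k_{\min}-\mathfrak R_k\le\fm_k,&&k\in\KK_0 .\label{tpl-b}
\end{align}
\end{subequations}
Its optimal value is at most $z_S$. Moreover, this value equals
\begin{equation}\label{reduced}
\mathrm{LB}=\min\big\{\rho^Tg^{0l}\ :\ \rho\in\cQ,\ \ \rho^Tg^{kl}\le\xi_k\ \ \forall\,k\in\KK\big\}.
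\end{equation}
\end{theorem}

\begin{proof}
For any $(z,\rho)$, constraint \eqref{tpl-b} holds once $\fm_k$ is large. Constraint \eqref{tpl-a} is a rearrangement of $\rho^Tg^{kl}\le\xi_k$. This proves \eqref{reduced}. Now let $(z,f)$ be feasible for \eqref{jcc}, and let $\rho$ be the occupation measure of $f$ under $\mu$. For each $k\in\KK_0$, some realization has $\tilde D^k(f)\le\xi_k$. Proposition \ref{sandwich} then gives $\rho^Tg^{kl}\le\xi_k$, so $\mathrm{LB}\le z$.
\end{proof}

\begin{remark}
By Theorems \ref{rc-lower} and \ref{tp-lower}, each lower bound of \cite{vsl} is the value of an ordinary CMDP with deterministic costs. Neither depends on $p_0$, $p_1$, $\theta$, the constants $\lambda$ or the tangent points.
\end{remark}

\subsection{Bounds on gap}

The proof of the main theorem is complete. We add that its two bounds also enclose the optimal value $z_{HD}$ of \eqref{jcc} over all policies. Their difference therefore limits what is lost by using stationary policies.

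\begin{proposition}
If $\mathrm{UB}$ is the optimal value of any program in Theorem \ref{tp-upper}, then $\mathrm{LB}\le z_{HD}\le z_S\le\mathrm{UB}$.
\end{proposition}

\begin{proof}
Only the first inequality remains to be shown. Let $f\in F_{HD}$ have occupation measure $\rho\in\cQ$ under $\mu$. By the last step in the proof of Theorem \ref{tp-lower}, we need only $\tilde D^k(f)\ge\rho^Tg^{kl}$ for every realization. Fix one and drop the index $k$.

For a history $\tau$ ending in state $s$, let $v(\tau)$ be the expected discounted sum of costs when $f$ is continued from $\tau$ under the realized data, with the discounting restarted. As before, $D_{\min}(s)\le v(\tau)\le D_{\max}(s)$. Hence \eqref{step} applies to $w_a=(v(\tau,a,s'))_{s'\in S}$, and
\[
v(\tau)=\sum_af(a|\tau)\,\big(\tilde d+\alpha\zeta w_a+\alpha\mu w_a\big)(s,a)\ \ge\ \sum_af(a|\tau)\,\big(g^l+\alpha\mu w_a\big)(s,a).
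\]
Let $H_t$ be the history at time $t$, and let $\EE_\mu$ denote expectation when $f$ is run from $\gamma$ with transition matrix $\mu$. Then
\[
\EE_\mu v(H_t)-\alpha\,\EE_\mu v(H_{t+1})\ge\EE_\mu\,g^l(X_t,A_t).
\]
Multiply by $(1-\alpha)\alpha^t$ and sum over $t\ge0$. Since $v$ is bounded, the left side telescopes to $(1-\alpha)\EE_\mu v(H_0)=\tilde D(f)$. The right side sums to $\rho^Tg^l$.
\end{proof}

\section{Conclusions}\label{end}

The two-sided bound of \cite{vsl} for random running costs and transition probabilities follows from a single estimate that holds for every realization. Its upper side is linear in the perturbation, so classical tail inequalities apply to it directly. Its lower side is deterministic, already gives the exact value of the lower bound LP, and remains valid for history-dependent policies. Since that value ignores the probability levels, a natural next step is to find a tractable lower bound that improves as $p_0$ and $p_1$ increase.

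\end{document}
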